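\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newcommand\opt{\textnormal{opt}}
\newcommand\bone{\mathbf{1}}
\newcommand\T{\mathbb{T}}
\newcommand\ii{\mathrm{i}}
\newcommand\eps{\varepsilon}
\newcommand\re{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\title{Worst-case growth of signed row sums in the AR($p$) plus noise model, with applications to partial noncentering and orthogonal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the signed row sums of $(I+\Sigma)^{-1}$ can be when $\Sigma$ is the $n\times n$ covariance matrix of a stationary autoregression of order at most $p$. These sums are the optimal partial noncentering weights for the mean of the AR($p$) plus noise model, and they lie in $(0,2)$ when $p=1$. We show that the supremum of their modulus, over all coefficients and signal-to-noise ratios, is within absolute constant factors of
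\[
\sqrt{\min(n,p)}\,\log\{2+\min(p,n/p)\}.
\]
The worst case over $n$ is thus of order $\sqrt p\,\log(2+p)$. The upper bound also covers ARMA($p,p$) processes. When only the mean is unknown and the weights are chosen optimally within $[0,1]$, the worst-case relaxation time of the EM algorithm is of exact order $\min(n,p)$. We also prove that the orthonormal polynomials for normalized Lebesgue measure plus $p$ point masses on the unit circle are bounded on the circle by $18\sqrt p$ in every degree, which is best possible apart from the constant.
\\[2mm]
Mathematics subject classification: 15A09, 15B05, 42C05, 62M10
\end{abstract}

\section{Introduction}
Band matrices which are Toeplitz away from their corners appear throughout time series analysis as precision matrices of autoregressions. Many formulas are available for inverting them. \cite{Meurant1992} surveys the tridiagonal case, and the formula of \cite{Gohberg1972} recovers the inverse of a positive definite Toeplitz matrix from its first column. It is harder to extract bounds that hold uniformly in the parameters, because the roots of the autoregression may approach the unit circle and one another.

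\cite{Tan2018} obtained such bounds for the first order autoregression observed with noise. Scale the noise to have unit variance, let $\Sigma$ be the covariance matrix of $n$ consecutive states and put $\Omega=I+\Sigma^{-1}$. The row sums of $\Omega^{-1}$ determine the vector
\begin{equation}\label{wopt}
w^\opt=\bone-\Omega^{-1}\bone=(I+\Sigma)^{-1}\bone ,
\end{equation}
where $\bone$ is the vector of ones. Tan's bounds place every element of $w^\opt$ in $(0,1)$ if the autoregressive coefficient is positive, and in $(0,2)$ if it is negative, whatever the length of the series and the signal-to-noise ratio.

In this article, we find how far such bounds extend to order $p$, where $\Omega$ has $2p+1$ diagonals. As in \cite{Tan2018}, row sums are taken with their signs, and cancellation is essential to our estimates. Throughout, $n,p\ge1$ and
\[
q=\min(n,p),\qquad L=\min(p,n/p),\qquad \delta=40p/n .
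\]
The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and the constants in $O(\cdot)$ are also absolute.

\begin{definition}\label{def_class}
Let $\mathcal B_{n,p}$ be the set of $n\times n$ covariance matrices with spectral density $|\theta|^2/|\phi|^2$, where $\theta\not\equiv0$ and $\phi$ are real polynomials of degree at most $p$, and $\phi$ has no zeros in the closed unit disc. Let $\mathcal A_{n,p}$ be the subset for which $\theta$ is constant.
\end{definition}

\noindent Thus $\mathcal A_{n,p}$ corresponds to autoregressions and $\mathcal B_{n,p}$ to ARMA processes. Our main result (Theorems \ref{thm_upper} and \ref{thm_lower}) is that
\begin{equation}\label{main}
c\sqrt q\,\log(2+L)\le\sup_{\Sigma\in\mathcal A_{n,p}}\|w^\opt\|_\infty\le\sup_{\Sigma\in\mathcal B_{n,p}}\|w^\opt\|_\infty\le C\sqrt q\,\log(2+L).
\end{equation}
For the first and last rows, the exact order is $\sqrt q$. A bound free of $n$ and of the parameters therefore exists at every order, but it must grow like $\sqrt p\log p$. The examples have roots close to the unit circle. One group of roots produces the factor $\sqrt p$. A second group, arranged in clusters of high multiplicity, multiplies it by the logarithm.

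Section \ref{sec_appl} describes two settings in which the problem arises and the closest earlier work. Section \ref{sec_inv} studies the first column of the inverse. The two sides of \eqref{main} are proved in Sections \ref{sec_upper} and \ref{sec_lower}. In Section \ref{sec_em}, we find the worst-case cost to the EM algorithm of keeping the weights bounded.

\section{Applications}\label{sec_appl}
Consider the Gaussian state space model
\begin{equation}\label{model}
y\mid x\sim N(x,I),\qquad x\sim N(\mu\bone,\Sigma).
\end{equation}
A partially noncentered parametrization takes $x-\mu w$ as the missing data, for a vector of weights $w$. The choices $w=0$ and $w=\bone$ are the centered and noncentered parametrizations, and weights in $[0,1]$ interpolate between them \citep{Papa2007}. For AR(1) states with only $\mu$ unknown, \cite{Tan2017} showed that the EM algorithm converges in one step at $w=w^\opt$. The calculation applies to any $\Sigma$. \cite{Wang2026} develop the method for time-varying parameter models. By \eqref{main}, the optimal weights at high order can be very far from the unit interval.

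The same matrices occur in Steklov's problem, which concerns the size of the orthonormal polynomials $\varphi_k$ of a measure on the unit circle that dominates normalized Lebesgue measure. \cite{Rakhmanov1979} showed, by inserting point masses, that they can be unbounded. \cite{ADT2016} proved that the elementary bound $\sqrt{k+1}$ has the right order. For Lebesgue measure plus $p$ point masses, \cite{Denisov2016} gave an estimate in terms of $p$. His method also yields $|F(0)|\le(\pi p/2)\|F\|_{L^2[0,1]}$ for sums $F$ of $p$ harmonics, and the order $p$ in this inequality cannot be lowered \citep[see][]{Erdelyi2016}. We know of no earlier bound on $\varphi_k$ that is uniform in $k$ and of order smaller than $p$. Corollary \ref{cor_mass} gives the exact order $\sqrt p$.

\section{Inverse of the Toeplitz matrix}\label{sec_inv}
Let $m$ be normalized Lebesgue measure on the unit circle $\T$, with respect to which all densities are taken. We identify a vector $(x_1,\dots,x_n)^T$ with the polynomial $\sum_jx_jz^{j-1}$.

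\begin{definition}
Let $\mathcal F_p$ be the set of functions $f=P/|\phi|^2$ on $\T$, where $P\not\equiv0$ is a nonnegative trigonometric polynomial of degree at most $p$, and $\phi$ is a polynomial of degree at most $p$ without zeros in the closed unit disc. Complex coefficients are allowed.
\end{definition}

Let $T_n(f)=[\int z^{k-j}f\,dm]_{j,k=1}^n$. If $\Sigma\in\mathcal B_{n,p}$, then $I+\Sigma=T_n(f)$ with $f\in\mathcal F_p$ and $f\ge1$. We recall some standard facts \citep[Chapters 1 and 2]{Simon2005}. If $\varphi_0,\varphi_1,\dots$ are the orthonormal polynomials of $f\,dm$, the reproducing kernel of the polynomials of degree less than $n$ is
\[
K_n(z,\zeta)=\sum_{j=0}^{n-1}\varphi_j(z)\overline{\varphi_j(\zeta)}=\sum_{j,k=1}^n\{T_n(f)^{-1}\}_{jk}\,z^{j-1}\bar\zeta^{\,k-1}.
\]
Define the normalized first column of the inverse, its reversal and their ratio by
\[
\psi(z)=K_n(z,0)/K_n(0,0)^{1/2},\qquad\tilde\psi(z)=z^n\overline{\psi(1/\bar z)}=z\varphi_{n-1}(z),\qquad b=\tilde\psi/\psi .
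\]
Then $\psi$ has no zeros in the closed disc, and $b$ is a finite Blaschke product with $b(0)=0$. The Christoffel--Darboux formula, which is the Gohberg--Semencul formula in this notation, reads
\begin{equation}\label{CD}
K_n(z,\zeta)=\psi(z)\overline{\psi(\zeta)}\,\frac{1-b(z)\overline{b(\zeta)}}{1-\bar\zeta z}.
\end{equation}
In particular, $K_n(\zeta,\zeta)=|\psi(\zeta)|^2|b'(\zeta)|$ for $\zeta\in\T$. If $f\ge1$, then $T_n(f)^{-1}\le I$, so that $K_n(0,0)\le1$ and $K_n(\zeta,\zeta)\le n$ on $\T$.

The identities \eqref{ident} below are a form of the formula of \cite{Khrushchev2001}. We derive them directly because we need the degree of $u$.

\begin{lemma}\label{lem_ident}
Let $f\in\mathcal F_p$. There are functions $u$ and $\sigma$, analytic in a neighborhood of the closed disc, such that $u$ has no zeros in the closed disc, $\phi u$ is a polynomial of degree at most $p$, and on $\T$,
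\begin{gather}
|\sigma|\le1,\qquad|u|^2\ge f,\qquad u\psi(1-b\sigma)=1,\qquad f|\psi|^2=2\re(u\psi)-1,\label{ident}\\
b-\bar\sigma=z^n(1-b\sigma)\,u/\bar u.\label{gap}
\end{gather}
\end{lemma}
\begin{proof}
The function $f\psi$ extends analytically to an annulus around $\T$. By the reproducing property, its Fourier coefficients of index $1,\dots,n-1$ vanish and its mean is $1/\psi(0)$. Hence $f\psi=\bar u+z^nv$ on $\T$, where $u$ and $v$ are analytic near the closed disc and $u(0)\psi(0)=1$. Multiplying by $\bar\psi$ gives $f|\psi|^2=\overline{u\psi}+v\tilde\psi$, or
\[
u\psi-v\tilde\psi=2\re(u\psi)-f|\psi|^2 .
\]
The left side is analytic in the disc and real on $\T$, so it equals its value at zero, which is $1$. Thus $\re(u\psi)\ge1/2$ on the closed disc, and $u$ has no zeros there. On $\T$ we have $|v\psi|^2=|u\psi-1|^2=|u\psi|^2-f|\psi|^2$, so $|u|^2-|v|^2=f$. Setting $\sigma=v/u$ gives \eqref{ident}. Next,
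\[
b-\bar\sigma=b\,\overline{(1-b\sigma)}=b/\overline{u\psi}=z^n/(\psi\bar u)=z^n(1-b\sigma)\,u/\bar u .
\]
Finally, $\overline{\phi u}=P\psi/\phi-z^nv\bar\phi$ has no Fourier coefficients of index below $-p$. Hence $\phi u$ is a polynomial of degree at most $p$.
\end{proof}

In \eqref{gap}, the factor $z^n(1-b\sigma)$ contains only high frequencies, while the variation of $u/\bar u$ is controlled by $p$. This forces $b$ and $\sigma$ to be small inside the disc. We use the inequality of \cite{Bohr1935}: if a continuous $2\pi$-periodic function $F$ has no Fourier coefficients of index in $(-N,N)$, then its antiderivative of mean zero is bounded by $\pi\|F\|_\infty/(2N)$.

\begin{lemma}\label{lem_small}
Let $f\in\mathcal F_p$ and write $b=\sum_kb_kz^k$. Then $|b_k|\le\delta$ for $k\le n/2$, $\int|\sigma|^2dm\le\delta$, and
\[
\max\{|b(z)|,|\sigma(z)|\}\le\delta/(1-|z|),\qquad(|z|<1).
\]
\end{lemma}
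\begin{proof}
Up to a constant, $u$ is a product of at most $2p$ factors $(1-az)^{\pm1}$ with $|a|<1$. The derivative of $\arg(1-ae^{\ii t})$ is half the difference between $1$ and a Poisson kernel, so its $L^1(m)$ norm is at most $1$. Hence the derivative of $u/\bar u$ with respect to $t$ has $L^1(m)$ norm at most $4p$. Let $g$ be analytic near the closed disc. Since $|1-b\sigma|\le2$, equation \eqref{gap}, integration by parts and Bohr's inequality give
\[
\left|\int(b-\bar\sigma)\,\bar z^kg\,dm\right|\le\frac{4\pi p}{n-k}\,\|g\|_\infty,\qquad(0\le k<n).
\]
Take $k=0$, so that $\int bg\,dm=0$. The choices $g=\sigma$ and $g=1/(1-\bar\zeta z)$ give $\int|\sigma|^2dm\le4\pi p/n$ and $|\sigma(\zeta)|\le4\pi p/\{n(1-|\zeta|)\}$.

Taking $g=1$ and $1\le k\le n/2$ gives $|b_k|\le8\pi p/n$. The remainder $\sum_{k>n/2}b_kz^k$ is therefore bounded by $1+4\pi p$ on $\T$. By Schwarz's lemma,
\[
|b(z)|\le\frac{8\pi p}{n(1-|z|)}+(1+4\pi p)|z|^{n/2}\le\frac{8\pi p+2(1+4\pi p)/e}{n(1-|z|)}\le\frac{\delta}{1-|z|}.\qedhere
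\]
\end{proof}

\begin{theorem}\label{thm_nevai}
If $f\in\mathcal F_p$ and $\zeta\in\T$, then
\[
|\varphi_{n-1}(\zeta)|^2=|\psi(\zeta)|^2\le\frac{320p}{n}\,K_n(\zeta,\zeta).
\]
\end{theorem}
\begin{proof}
The constant is $8\delta$, so the claim is trivial if $\delta\ge1/2$. Otherwise let $r=1-2\delta$ and $z=r\zeta$, so that $|b(z)|\le1/2$. Substituting \eqref{CD} in $|K_n(z,\zeta)|^2\le K_n(z,z)K_n(\zeta,\zeta)$ and dividing by $|\psi(z)|^2$, we obtain
\[
\frac{|\psi(\zeta)|^2}{4(1-r)^2}\le\frac{K_n(\zeta,\zeta)}{1-r}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor_mass}
Suppose the measure of orthogonality is either $f\,dm$ with $f\in\mathcal F_p$ and $f\ge1$, or the sum of $m$ and $p$ nonnegative point masses on $\T$. Then $|\varphi_k|\le18\sqrt p$ on $\T$ for every $k$.
\end{corollary}
\begin{proof}
The first case follows from $K_n(\zeta,\zeta)\le n$. The measure with masses $a_j$ at $\zeta_j$ is the weak limit, as $r\uparrow1$, of the densities $1+\sum_ja_j(1-r^2)/|1-r\bar\zeta_jz|^2$, which belong to $\mathcal F_p$. Each $\varphi_k$ depends continuously on the moments, so the second case follows from the first.
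\end{proof}

\noindent The order is exact, since large equal masses at the nontrivial $(p+1)$th roots of unity make $|\varphi_p(1)|$ approach $\sqrt{p+1}$ \citep[proof of Theorem 2.1]{ADT2016}. We will also need a local bound in mean square.

\begin{property}\label{prop_local}
If $f\in\mathcal F_p$ and $\eta\ge2\delta$, then $\int_{|t|\le\eta}f|\psi|^2\,dm\le8\eta$, where $z=e^{\ii t}$ and $|t|\le\pi$.
\end{property}
\begin{proof}
The integral over $\T$ is $1$, so assume $\eta<1$ and let $r=1-\eta$. By \eqref{ident}, the Poisson integral of $f|\psi|^2$ at $r$ is $2\re\{1-b(r)\sigma(r)\}^{-1}-1$. This is at most $2$ because $|b(r)\sigma(r)|\le1/4$. The Poisson kernel is at least $1/(4\eta)$ on $|t|\le\eta$.
\end{proof}

\section{Upper bound for row sums of the inverse}\label{sec_upper}

\begin{theorem}\label{thm_upper}
If $\Sigma\in\mathcal B_{n,p}$, then $|w_1^\opt|=|w_n^\opt|\le18\sqrt q$ and
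\[
\|w^\opt\|_\infty\le C\sqrt q\,\log(2+L).
\]
\end{theorem}
\begin{proof}
Write $I+\Sigma=T_n(f)$ and $w=w^\opt$. As $\psi$ has real coefficients, $b(1)=1$ and \eqref{CD} gives
\begin{equation}\label{wz}
w(z)=K_n(z,1)=\psi(1)\,\frac{\psi(z)-\tilde\psi(z)}{1-z}.
\end{equation}
We have $\|w\|_2\le\sqrt n$, $\psi(0)\le1$ and $|\psi(1)|\le18\sqrt p$. Since $w_n=w_1=\psi(0)\psi(1)$, the first claim follows. The bound $\|w\|_2\le\sqrt n$ also proves the second claim when $n\le80p$.

Assume now that $\delta<1/2$, and let $A=\{e^{\ii t}:2\delta\le|t|\le\pi\}$. In $w_{j+1}=\int w\bar z^j\,dm$, the complement of $A$ contributes at most $\sqrt{n\delta}=O(\sqrt p)$ by the Cauchy--Schwarz inequality. On $A$, we replace $\psi$ by $G=1/u$. By Lemma \ref{lem_ident}, $G$ is a rational function of degree at most $p$, $|G|\le1$ on the closed disc and $\psi-G=\psi b\sigma$. Summing Property \ref{prop_local} over dyadic arcs and using $f\ge1$ gives $\int_A|\psi|^2|1-z|^{-2}dm\le C/\delta$. Hence, by Lemma \ref{lem_small},
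\[
\int_A\frac{|\psi-G|}{|1-z|}\,dm\le\left(\int|\sigma|^2dm\right)^{1/2}\left(\frac C\delta\right)^{1/2}\le C .
\]
Since $\tilde\psi=z^n\bar\psi$ on $\T$, it follows from \eqref{wz} that
\[
w_{j+1}=\psi(1)\big(I_j+\overline{I_{n-1-j}}\big)+O(\sqrt p),\qquad I_j=\int_A\frac{G(z)\bar z^j}{1-z}\,dm .
\]
Taking absolute values inside the integral gives $|I_j|\le C\log(2+n/p)$. It remains to show that $|I_j|\le C\log(2+p)$ for all $j\ge0$. We divide $A$ into three parts, some of which may be empty.

Where $|t|\le1/(j+1)$, replacing $\bar z^j$ by $z$ changes the integral by $O(1)$. We are left with the integral of $G(z)\,dz/\{2\pi\ii(1-z)\}$ over two conjugate arcs of $\T$. By Cauchy's theorem, these can be replaced by two circular arcs centered at $1$ and lying in the disc. Each contributes at most $1/2$ in modulus.

Where $1/(j+1)<|t|\le p/(j+1)$, the integral of the modulus is at most $C\log p$.

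Where $|t|>p/(j+1)$, we use the lemma of \cite{Spijker1991} that a rational function of degree at most $p$, bounded by $1$ on $\T$, has variation at most $2\pi p$ on $\T$. The supremum and the variation of $G/(1-z)$ on this part are therefore $O(j+1)$. The integral is $O(1)$, directly if $j=0$ and by integration by parts if $j\ge1$.
\end{proof}

\section{Lower bound for row sums of the inverse}\label{sec_lower}
Our examples are obtained from orthogonal projections. We first present four lemmas and a property, and then combine them in Theorem \ref{thm_lower}.

\begin{definition}
Let $Z$ be a multiset of $|Z|<n$ points of $\T\setminus\{1,-1\}$, and let $Q(z)=\prod_{\zeta\in Z}(1-\bar\zeta z)$. Denote by $\Pi_Z$ the orthogonal projection of $\mathbb C^n$ onto the polynomials divisible by $Q$, and by $X=X_Z$ its first column. Call $Z$ symmetric if it is invariant under conjugation.
\end{definition}

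\noindent If $Z$ is symmetric, then $\Pi_Z$ is real and $(\Pi_Z\bone)_1=X(1)$. For every $Z$, we have
\begin{equation}\label{Xnorm}
\int|X-1|^2\,dm=1-X(0),
\end{equation}
because $\Pi_Z$ is an orthogonal projection.

\begin{lemma}\label{lem_limit}
If $Z$ is symmetric and $1\le|Z|\le p$, then $\Pi_Z$ is a limit of matrices $(I+\Sigma)^{-1}$ with $\Sigma\in\mathcal A_{n,p}$.
\end{lemma}
\begin{proof}
The range of $\Pi_Z$ has the basis $z^jQ$, $0\le j<n-|Z|$, so $\Pi_Z$ depends continuously on the points. We may therefore assume that they are distinct. As $r\uparrow1$, the autoregressive densities $\gamma(1-r^2)/|Q(rz)|^2$ converge weakly to a measure with masses $\gamma a_\zeta>0$ at the points of $Z$. The covariance matrices converge to $\gamma\Sigma_0$, where $x^*\Sigma_0x=\sum_\zeta a_\zeta|x(\zeta)|^2$. As $\gamma\to\infty$, $(I+\gamma\Sigma_0)^{-1}$ tends to the projection onto the null space of $\Sigma_0$, which is $\Pi_Z$.
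\end{proof}

The next lemma supplies the square root. Masses at roots of unity go back to \cite{Rakhmanov1979}. Here they occupy a short arc, and one further pair is placed between them. We write $F_k(y)=\sum_{|j|<k}(1-|j|/k)e^{\ii jy}\ge0$ for the Fej\'er kernel.

\begin{lemma}\label{lem_sqrt}
Let $k$ be an integer with $1\le k\le n/12$, let $\ell\in(0,k/2]$ be a noninteger, and let
\[
Z=\{e^{\pm2\pi\ii j/n}:j=1,\dots,k\}\cup\{e^{\pm2\pi\ii\ell/n}\}.
\]
\begin{enumerate}[(i)]
\item If $\ell\le k^{3/4}$, then $(\Pi_Z\bone)_1\ge c\ell^2/k$.
\item $\bone^T\Pi_Z\bone\le Cn\ell^4/k^3$.
\item If $w\in\mathbb R^n$ and $\Pi_Z(\bone-w)=0$, then $|1-\bone^Tw/n|\le Ck\ell^{-2}\|w\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_i=2\pi(i-1/2)/n$ and $e_j=(\cos jy_i)_{i=1}^n$ for $1\le j<n/2$. These vectors are invariant under reversal of the indices, are orthogonal to one another and to $\bone$, and have squared norm $n/2$. The null space of $\Pi_Z$ is spanned by $e_1,\dots,e_k$, the vector $v=(\cos\{\ell(y_i-\pi)\})_{i=1}^n$, and sine vectors which change sign under reversal. Summing geometric series gives the expansion
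\[
v=\frac{\sin\pi\ell}{n\sin(\pi\ell/n)}\Big(\bone-2\sum_{1\le j<n/2}\lambda_je_j\Big),\qquad
\lambda_j=\frac{\sin^2(\pi\ell/n)\cos(\pi j/n)}{\sin^2(\pi j/n)-\sin^2(\pi\ell/n)} .
\]
Since $2s/\pi\le\sin s\le s$ on $[0,\pi/2]$, we have
\begin{equation}\label{lam}
0<\lambda_j\le C\ell^2/j^2\quad(k<j<n/2),\qquad\lambda_j\ge c\ell^2/k^2\quad(k<j\le3k).
\end{equation}
Put $h=2\sum_{k<j<n/2}\lambda_je_j$ and $\rho=\|h\|_2^2/n\le C\ell^4/k^3$. The part of the null space that is invariant under reversal has the orthogonal basis $e_1,\dots,e_k,\bone-h$. Hence
\[
\Pi_Z\bone=\bone-\frac{\bone-h}{1+\rho}=\frac{\rho\bone+h}{1+\rho}.
\]
This gives (ii). It also gives (i), since $h_1=2\sum_{k<j<n/2}\lambda_j\cos(\pi j/n)\ge c\ell^2/k$.

For (iii), let $\beta$ be the coefficient of $\bone-h$ in $\bone-w$. Taking the inner product with $\bone$ shows that $\beta=1-\bone^Tw/n$. The vector $a=\sum_{|j|<k}(1-|j|/k)e_{2k+j}$ has elements $\cos(2ky_i)F_k(y_i)$, so $\|a\|_1\le\sum_iF_k(y_i)=n$. By orthogonality, $a^Tw=\beta\,a^Th$, and $a^Th\ge cn\ell^2/k$ by \eqref{lam}. The claim follows from $|a^Tw|\le n\|w\|_\infty$.
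\end{proof}

To obtain the logarithm, we add points to $Z$ one at a time. Formula \eqref{step} below is the infinite mass version of the formula of Geronimus \citep[see][Lemma 1.2]{ADT2016}. The bounds of Section \ref{sec_inv} apply to it however the earlier points are placed.

\begin{lemma}\label{lem_step}
Let $|Z|\le p\le n/2$. Put $\tilde X(z)=z^n\overline{X(1/\bar z)}$ and $b=\tilde X/X$. Then $b$ is a finite Blaschke product with $b(0)=0$, and
\begin{equation}\label{bsmall}
|b(z)|\le2\delta/(1-|z|)\quad(|z|<1),\qquad|b_k|\le2\delta\quad(k\le n/4).
\end{equation}
If $Z$ is symmetric, then $\Pi_Z\bone$ is the polynomial
\begin{equation}\label{Pione}
\frac{X(1)}{X(0)}\,\frac{X(z)-\tilde X(z)}{1-z}.
\end{equation}
If $|Z|<p$ and a point $\zeta$, possibly already present, is added to $Z$, then the new first column is
\begin{equation}\label{step}
X_+=XD,\qquad D(z)=1-\eps\,\frac{1-\overline{b(\zeta)}b(z)}{1-\bar\zeta z},\qquad\eps=\frac1{|b'(\zeta)|}\le16\delta .
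\end{equation}
In particular, $X_+(0)=(1-\eps)X(0)$.
\end{lemma}
\begin{proof}
Let $K$ and $\psi$ be as in Section \ref{sec_inv} for the weight $|Q|^2\in\mathcal F_p$ and the order $n-|Z|\ge n/2$. The reproducing kernel of the range of $\Pi_Z$ is $Q(z)\overline{Q(\omega)}K(z,\omega)$, so $X=\psi(0)Q\psi$. As the zeros of $Q$ lie on $\T$, $\tilde X/X$ is a unimodular constant times $\tilde\psi/\psi$. Lemma \ref{lem_small} gives \eqref{bsmall}, and \eqref{CD} at $\omega=1$ gives \eqref{Pione}.

Adding $\zeta$ removes the direction $QK(\cdot,\zeta)$ from the range. Thus
\[
X_+(z)=Q(z)\{K(z,0)-K(z,\zeta)K(\zeta,0)/K(\zeta,\zeta)\}.
\]
By \eqref{CD}, this is \eqref{step} with $\eps=|\psi(\zeta)|^2/K(\zeta,\zeta)$. Theorem \ref{thm_nevai} bounds $\eps$.
\end{proof}

We call $\eps$ the size of the step. The following property shows that repeating a point is economical, as the loss in $X(0)$ grows quadratically with the multiplicity.

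\begin{property}\label{prop_mult}
If $Z$ contains a point at least $\nu$ times and $\nu^2\le n/2$, then $1-X(0)\ge\nu^2/(2n)$.
\end{property}
\begin{proof}
Removing points can only increase $X(0)$, so suppose that $Z$ consists of $\nu$ copies of one point. Up to conjugation by a diagonal unitary matrix, $I-\Pi_Z$ is the projection onto the span of the vectors $(i^j)_{i=1}^n$, $0\le j<\nu$. The endpoint values and norms of the discrete Chebyshev polynomials \citep[Section 2.8]{Szego1975} give
\[
1-X(0)=\sum_{j=0}^{\nu-1}\frac{2j+1}n\prod_{i=1}^j\frac{n-i}{n+i}.
\]
Each product is at least $1-j(j+1)/n\ge1/2$.
\end{proof}

Let $S_J(g)$ be the sum of the Taylor coefficients of $g$ of index $0,\dots,J-1$. It is a classical discovery of Fej\'er and of \cite{Landau1913} that these sums can grow logarithmically for bounded analytic functions. We need an example which can be assembled from the factors in \eqref{step}.

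\begin{lemma}\label{lem_log}
Let $M$ and $J\ge4M$ be integers, with $M$ larger than an absolute constant. For $0\le l<M$, put
\[
\zeta_l=\exp\frac{\ii\pi(4l+1)}{2J},\qquad a_l=\frac{1-l/M}{8J},\qquad H(z)=\sum_{l=0}^{M-1}a_l\left(\frac1{1-\bar\zeta_lz}+\frac1{1-\zeta_lz}\right).
\]
Then $|e^{-H}|\le1$ in the disc and $S_J(e^{-H})\le-c\log M$.
\end{lemma}
\begin{proof}
The first claim holds because $\re H\ge0$. With $s=k/J$, the $k$th Taylor coefficient of $H$ is
\[
H_k=\frac1{8J}\left[\{1+F_M(2\pi s)\}\cos\frac{\pi s}2-\tilde F_M(2\pi s)\sin\frac{\pi s}2\right],
\]
where
\[
\tilde F_M(y)=2\sum_{l=1}^{M-1}\Big(1-\frac lM\Big)\sin ly=\frac{M\sin y-\sin My}{2M\sin^2(y/2)}
\]
is the conjugate Fej\'er kernel. It is odd and satisfies $0\le\tilde F_M(y)\le2\cot(y/2)$ on $(0,\pi]$. For $s<1/2$, the second term in the bracket is thus at most $1$ in modulus. Since $\sum_{k<J}F_M(2\pi k/J)=J$, we obtain $\sum_{k<J/2}|H_k|\le3/8$.

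For $J/2\le k<J$, we have $H_k\ge0$. If $k=J-i$ with $J/M\le i\le J/4$, then $y=2\pi i/J$ satisfies $M\sin y\ge4$. Hence $\tilde F_M(y)\ge\frac34\cot(y/2)$ and $H_k\ge c/i$. It follows that $\Lambda=\sum_{J/2\le k<J}H_k\ge c\log M$.

Let $U=\sum_{k<J/2}H_kz^k$ and $V=\sum_{J/2\le k<J}H_kz^k$. Then $e^{-H}=e^{-U}(1-V)$ modulo $z^J$. The absolute values of the coefficients of $e^{-U}-1$ sum to at most $e^{3/8}-1<1/2$. Therefore $S_J(e^{-H})\le3/2-\Lambda+\Lambda/2$.
\end{proof}

\begin{theorem}\label{thm_lower}
For all $n,p\ge1$, there is a $\Sigma\in\mathcal A_{n,p}$ with $w_1^\opt\ge c\sqrt q$. If $L$ exceeds an absolute constant, there is also a $\Sigma\in\mathcal A_{n,p}$ with
\[
\min_iw_i^\opt\le-c\sqrt p\,\log L .
\]
\end{theorem}
\begin{proof}
If $q<12$, the first claim follows by letting $\Sigma\to0$, since then $w^\opt\to\bone$. Otherwise, let $Z_0$ be the set in Lemma \ref{lem_sqrt} with $k=\lfloor q/12\rfloor$ and a noninteger $\ell\in[k^{3/4}/4,k^{3/4}/2]$. Write $X_0$ for its first column. Then $|Z_0|\le q/2$ and $X_0(1)\ge c\sqrt q$, so the first claim follows from Lemma \ref{lem_limit}.

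Now let $L$ be large, so that $q=p\le n/2$. Put $M=\lfloor L^{1/6}\rfloor$ and $J=\lfloor n/(pM^2)\rfloor$. Then
\begin{equation}\label{scales}
p\ge M^6,\qquad M^4\le J\le n/4,\qquad\delta J\le40/M^2,\qquad n/J\le2pM^2 .
\end{equation}
The $2k$ roots of unity in $Z_0$ alone give $X(0)=1-2k/n$. Two applications of \eqref{step} therefore show that $1-X_0(0)\le C\delta$.

Take $\zeta_l$, $a_l$ and $H$ from Lemma \ref{lem_log}. Note that $|1-\zeta_l|\ge c/J$ and $|\zeta_l-\bar\zeta_l|\ge c/J$. Starting from $Z_0$, we proceed as follows for $l=0,\dots,M-1$ in turn. Add $\zeta_l$ and then $\bar\zeta_l$, and repeat this pair of steps until the sizes of the steps at $\zeta_l$ sum to at least $a_l$.

\medskip\noindent\emph{Step 1: the procedure ends with at most $p$ points.}
Consider a pair of steps, at $\zeta$ and $\bar\zeta$, which starts from a symmetric multiset of at most $3p/4$ points. Let the sizes be $\eps$ and $\eps'$, and let $b$ and $D$ refer to the first step. By symmetry, $|b'(\bar\zeta)|=1/\eps$. From \eqref{step},
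\[
D(\bar\zeta)=1+O(\delta J),\qquad|D'(\bar\zeta)|\le C\eps(J/\eps+J^2)\le CJ .
\]
After the first step, the Blaschke product equals $b\bar D/D$ on $\T$. Differentiating along $\T$ at $\bar\zeta$ gives $|1/\eps'-1/\eps|\le CJ$, that is, $\eps'=\eps\{1+O(\delta J)\}$.

The last step at $\zeta_l$ overshoots $a_l$ by at most $16\delta$, and $a_l\le1/J$. Hence the total size at each of $\zeta_l$ and $\bar\zeta_l$ never exceeds $a_l+O(\delta)$, and it equals $a_l+O(\delta)$ once stage $l$ is complete. After every pair, we thus have
\begin{equation}\label{total}
\sum\eps\le CM/J,\qquad1-X(0)\le C\delta+\sum\eps\le CM/J,
\end{equation}
where the sums run over all steps so far. As $M/J\le M^{-3}$ is small, Property \ref{prop_mult} shows that every multiplicity is at most $C(nM/J)^{1/2}\le C(pM^3)^{1/2}$. The number of added points is therefore at most $CM^{5/2}\sqrt p\le Cp/\sqrt M\le p/4$.

By induction, there are at most $3p/4$ points after every pair. So the procedure terminates, and Lemma \ref{lem_step} applies at each step. Let $Z_*$ be the final multiset, which is symmetric, and let $X_*$ be its first column.

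\medskip\noindent\emph{Step 2: the first row sum remains of order $\sqrt p$.}
We compare $X(1)$ with the value of $Y=X+\tilde X=X(1+b)$ at $r_1=1-1/(MJ)$. Consider a step at $\zeta$ and write $\beta=b(\zeta)$. Reversing \eqref{step} gives $\tilde X_+=\tilde X+\eps\bar\zeta z(\tilde X-\beta X)/(1-\bar\zeta z)$, and hence
\[
\frac{Y_+}Y=1-\eps\,\frac{1-\bar\beta b}{1+b}\cdot\frac{1+\beta\bar\zeta z}{1-\bar\zeta z}.
\]
By \eqref{bsmall} and \eqref{scales}, $b(r_1)=O(1/M)$. The value $b(1)=\overline{X(1)}/X(1)$ equals $1$ before the first step of a pair. It equals $1+O(\delta J)$ before the second, because $D(1)=1+O(\delta J)$. Since $|1-\zeta|\ge c/J$, we obtain
\begin{align*}
X_+(1)/X(1)&=1-\eps\,\frac{1-\bar\beta}{1-\bar\zeta}+O(\eps J/M),\\
Y_+(r_1)/Y(r_1)&=1-\eps\,\frac{1+\beta\bar\zeta}{1-\bar\zeta}+O(\eps J/M),\\
X_+(r_1)/X(r_1)&=1-\eps\,\frac1{1-\bar\zeta}+O(\eps J/M).
\end{align*}
The first two fractions have the same real part, because $\beta\bar\zeta/(1-\bar\zeta)$ is the conjugate of $-\bar\beta/(1-\bar\zeta)$. The third has real part $1/2\le J/M$. Also $(\eps J)^2=O(\eps J/M)$. Each step therefore changes both $\log|X(1)/Y(r_1)|$ and $\log|X(r_1)|$ by $O(\eps J/M)$.

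By \eqref{total}, the total changes are $O(1)$. As $Y(r_1)/X(r_1)=1+O(1/M)$ throughout, the total change in $\log|X(1)|$ is also $O(1)$. The real polynomial $X_*$ is positive at zero and has no zeros in $[0,1]$. Thus
\begin{equation}\label{Xone}
X_*(1)\ge cX_0(1)\ge c\sqrt p .
\end{equation}

\medskip\noindent\emph{Step 3: the first column is close to $e^{-H}$.}
On the circle $|z|=1-1/J$, we have $b(z)=O(\delta J)$ and $\eps/|1-\bar\zeta z|=O(\delta J)$. Hence $\log D=-\eps\{1+O(\delta J)\}/(1-\bar\zeta z)$. Summing over the steps and using the total sizes found in Step 1,
\[
X_*=X_0\,e^{-H+E},\qquad|E(z)|\le C\delta\sum_{l=0}^{M-1}\left(\frac1{|1-\bar\zeta_lz|}+\frac1{|1-\zeta_lz|}\right).
\]
Let $\|\cdot\|$ be the root mean square on this circle. Then $|E|\le CM\delta J\le C/M$ and $\|E\|\le CM\delta\sqrt J$, while $\|X_0-1\|\le C\sqrt\delta$ by \eqref{Xnorm}. Since $|e^{-H}|\le1$, it follows that $\|X_*-e^{-H}\|\le C(\sqrt\delta+M\delta\sqrt J)$. The Cauchy--Schwarz inequality gives $|S_J(g)|\le e\sqrt J\,\|g\|$ for $g$ analytic in the disc. Therefore
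\begin{equation}\label{SJ}
S_J(X_*)=S_J(e^{-H})+O(1/M).
\end{equation}

\medskip\noindent\emph{Step 4: the $J$th row sum.}
By \eqref{Xnorm} and \eqref{total}, $|S_j(X_*)|\le1+[J\{1-X_*(0)\}]^{1/2}\le C\sqrt M$ for $j\le J$. Writing $\tilde X_*=bX_*$ and using \eqref{bsmall},
\[
|S_J(\tilde X_*)|=\Big|\sum_{j=1}^{J-1}b_jS_{J-j}(X_*)\Big|\le C\delta J\sqrt M\le C/M .
\]
Now $0<X_*(0)\le1$, so \eqref{Pione}, \eqref{Xone}, \eqref{SJ} and Lemma \ref{lem_log} give
\[
(\Pi_{Z_*}\bone)_J=\frac{X_*(1)}{X_*(0)}\{S_J(X_*)-S_J(\tilde X_*)\}\le-c\sqrt p\,\log M .
\]
Since $\log M\ge c\log L$, Lemma \ref{lem_limit} completes the proof.
\end{proof}

\noindent The first claim of Theorem \ref{thm_lower} gives the lower bound in \eqref{main} when $L$ is bounded, and the second gives it otherwise.

\section{Application to AR($p$) process with observational noise}\label{sec_em}
We return to model \eqref{model}, with $\Sigma$ known and $\mu$ unknown. If $x-\mu w$ is the missing data, the augmented information for $\mu$ is
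\[
\tau(w)=w^Tw+(\bone-w)^T\Sigma^{-1}(\bone-w).
\]
Its minimum is attained at $w^\opt$ and equals the observed information $\tau_*=\bone^T(I+\Sigma)^{-1}\bone$. Each EM iteration multiplies the distance to the maximum likelihood estimate by the fraction of missing information, $1-\tau_*/\tau(w)$ \citep{Dempster1977,Tan2017}. The corresponding Gibbs sampler, with a flat prior on $\mu$, has the same rate \citep{Sahu1999}. We call $\tau(w)/\tau_*$ the relaxation time.

\begin{definition}
For $B\ge1$, let $R_B(\Sigma)=\min\{\tau(w)/\tau_*:w\in[1-B,B]^n\}$.
\end{definition}

\noindent The case $B=1$ allows every state its own weight between centering and noncentering. The bounds of \cite{Tan2018} imply that $R_1=1$ for the AR(1) with a positive coefficient.

\begin{theorem}\label{thm_em}
For all $n,p\ge1$ and $B\ge1$,
\[
c\left(1+\frac q{B^2}\right)\le\sup_{\Sigma\in\mathcal A_{n,p}}R_B(\Sigma)\le\sup_{\Sigma\in\mathcal B_{n,p}}R_B(\Sigma)\le C\left(1+\frac q{B^2}\right).
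\]
\end{theorem}
\begin{proof}
For the upper bound, we first find a vector $\bar w$ with
\begin{equation}\label{smooth}
\tau(\bar w)\le C\tau_*,\qquad\|\bar w\|_\infty\le\eta,\qquad\text{where }\eta=C(q\tau_*/n)^{1/2}.
\end{equation}
If $n\le1000p$, take $\bar w=w^\opt$ and use $\|w^\opt\|_2^2\le\tau_*$. Otherwise let $N=\lceil n/p\rceil$, and let $w'$ be the optimal vector for $n'=n+N-1$ observations of the same process. Its augmented information is $K_{n'}(1,1)$, while $\tau_*=K_n(1,1)$. Since $K_j(1,1)-K_{j-1}(1,1)=|\varphi_{j-1}(1)|^2$, Theorem \ref{thm_nevai} gives
\[
K_{n'}(1,1)\le(1-320p/n)^{-n/p}\,\tau_*\le C\tau_* .
\]
The form $x^T\Sigma^{-1}x=\sup_a(2a^Tx-a^T\Sigma a)$ cannot increase on passing to a subvector and the matching principal submatrix. By stationarity, each of the $N$ blocks of $n$ consecutive elements of $w'$ therefore has $\tau\le K_{n'}(1,1)$. By convexity, so does their average $\bar w$. Moreover, $\bar w_i^2\le\|w'\|_2^2/N\le Cp\tau_*/n$. This proves \eqref{smooth}.

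Suppose $B\ge2$. If $\eta\le B/2$, then $\bar w$ is admissible. If not, $\tau(\bone)=n\le Cq\tau_*/B^2$. Suppose next that $B<2$. If $\eta\ge1$, then $\tau(\bone)=n\le Cq\tau_*$. If not, $w=(\bar w+\eta\bone)/(1+\eta)$ lies in $[0,1]^n$, and the convexity of $\sqrt\tau$ gives
\[
\sqrt{\tau(w)}\le\sqrt{\tau(\bar w)}+\eta\sqrt n\le C\sqrt{q\tau_*}.
\]

For the lower bound, we may assume that $q/B^2$ is large, as $R_B\ge1$. Take $Z$ from Lemma \ref{lem_sqrt} with $k=\lfloor q/12\rfloor$ and a noninteger $\ell$ such that $C_1Bk\le\ell^2\le2C_1Bk$, where $C_1$ is twice the constant in part (iii). Then $\ell\le k/2$ because $q/B^2$ is large. By Lemma \ref{lem_limit}, there are $\Sigma_\nu\in\mathcal A_{n,p}$ with $(I+\Sigma_\nu)^{-1}\to\Pi_Z$. By part (ii), $\tau_*\le CnB^2/k$ for large $\nu$.

Let $w_\nu$ attain $R_B(\Sigma_\nu)$, and pass to a subsequence with $w_\nu\to w$. Put $x_\nu=\bone-w_\nu$ and $\Omega_\nu=I+\Sigma_\nu^{-1}$. Since $\tau(w_\nu)\le\tau(\bone)=n$, the numbers $x_\nu^T\Omega_\nu x_\nu$ are bounded. Also $\Omega_\nu^{-1}\to I-\Pi_Z$. For real $a$ in the range of $\Pi_Z$, we obtain
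\[
(a^Tx_\nu)^2\le(a^T\Omega_\nu^{-1}a)(x_\nu^T\Omega_\nu x_\nu)\to0 .
\]
Hence $\Pi_Z(\bone-w)=0$, and part (iii) gives $\bone^Tw\ge n/2$. Thus $\liminf\tau(w_\nu)\ge\|w\|_2^2\ge n/4$, and $R_B(\Sigma_\nu)\ge ck/B^2$ for large $\nu$ in the subsequence.
\end{proof}

In particular, for $n\ge p$ there are AR($p$) plus noise models in which every choice of weights in $[0,1]$ has rate at least $1-C/p$, although $w^\opt$ converges in one step. No such model is worse, apart from the constant. Comparing with \eqref{main} for $n\ge p^2$ and large $p$, weights of size $\sqrt p$ always suffice for a bounded relaxation time, whereas convergence in one step can require weights of size $\sqrt p\log p$.

\section{Conclusion}
We have found the exact worst-case order, jointly in $n$ and $p$, of the signed row sums in the AR($p$) plus noise model and of the cost of bounded weights when the mean is the only unknown. Adding a moving average part of order at most $p$ changes neither order. The underlying estimate also gives the exact order $\sqrt p$ in Steklov's problem with $p$ point masses. Our examples depend on $n$ and use roots near the unit circle and a large state variance. We have not determined the best constants, or the orders when the variance of the states is bounded.

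\end{document}
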